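\documentclass[11pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newcommand{\bs}{\boldsymbol}
\newcommand{\DF}{\mathrm{DF}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\RLS}{R_{\mathrm{LS}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bmu}{\bs{\mu}}
\newcommand{\bx}{\bs{x}}
\newcommand{\by}{\bs{y}}
\newcommand{\bz}{\bs{z}}
\newcommand{\ba}{\bs{a}}
\newcommand{\yh}{\hat{\bs{y}}}
\newcommand{\yt}{\tilde{\bs{y}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{Worst-Case Degrees of Freedom:\\ The Minimax Price of Fitting Within a Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
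\maketitle

\begin{abstract}
The effective degrees of freedom of a least squares fit can be far larger than the dimension of the model, so it is unclear what it says about the model. We show that its supremum $D$ over all mean vectors determines how well the model can be fitted by \emph{any} method. Let the errors be i.i.d.\ Gaussian with variance $\sigma^2$, the model any closed subset of $\R^n$, and the mean arbitrary. Judge a procedure with values in the model by its excess prediction error over the best point of the model. Every such procedure has worst-case excess at least $2(\sqrt{\varphi}-1)\sigma^2D$, where $\varphi$ is the golden ratio, and least squares has at most $2\sigma^2D$. Both constants are optimal. In particular, least squares is within a factor $3.68$ of minimax among these procedures, for every model. We bound $D$ sharply in terms of non-convexity and dimension, and show that it at most doubles on passing to a convex submodel. For random designs and uniformly bounded function classes, worst-case optimism and minimax excess error are again equivalent, up to enlarging the bound on the response by an absolute factor.
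\end{abstract}

\section{Introduction}\label{Intro}

Suppose that $\by=\bmu+\sigma\bz$ with $\bz\sim N(\bs 0,I_n)$, and that we must report a fit belonging to a nonempty closed set $\M\subseteq\R^n$, the model. We do not assume that $\bmu\in\M$. Least squares reports a point $\yh$ of $\M$ nearest to $\by$. Its effective degrees of freedom (DF) in the sense of \citet{Efron1986} is $\DF(\bmu,\sigma^2)=\sigma^{-2}\sum_i\cov(y_i,\hat y_i)$.

\citet{JFH} showed that DF is a poor measure of the size of $\M$. In their leading example, $n=2$, $\sigma=1$, and $\M$ is the union of the two coordinate axes. At $\bmu=(A,A)$ the DF grows linearly in $A$, although the whole plane has only two degrees of freedom. They proved that DF is unbounded, as the mean and noise level vary, for every closed non-convex model.

One could blame this on the definition of DF, or on the instability of least squares. But take any procedure at all with values in the two axes, and run it at the means $(A+1,A)$ and $(A,A+1)$, where $A>0$. These are $\sqrt2$ apart, so under one of them the procedure reports a point of the worse axis with probability above $0.23$. Each such mistake costs at least $(A+1)^2-A^2=2A+1$ in squared error, compared with the best point of $\M$. So \emph{every} method of fitting this model pays a price that is linear in $A$, just as the DF indicated.

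We show that the same is true of every model. Call a possibly randomized procedure $\yt=\yt(\by)$ \emph{proper} if it takes values in $\M$, and define its \emph{regret} as
\[
\Reg(\bmu,\yt)=\E\|\yt-\bmu\|^2-\min_{\bx\in\M}\|\bx-\bmu\|^2 .
\]
This is the amount by which its expected prediction error exceeds that of the best point of the model. We compare three quantities:
\begin{gather*}
D=\sup_{\bmu\in\R^n}\DF(\bmu,\sigma^2),\qquad
\RLS=\sup_{\bmu\in\R^n}\Reg(\bmu,\yh),\\
R^*=\inf_{\yt\text{ proper}}\ \sup_{\bmu\in\R^n}\Reg(\bmu,\yt).
\end{gather*}
With $\varphi=(1+\sqrt5)/2$, our main result (Theorem~\ref{main}) is that
\begin{equation}\label{headline}
2(\sqrt\varphi-1)\,\sigma^2D\ \le\ R^*\ \le\ \RLS\ \le\ 2\,\sigma^2D
\end{equation}
for every $n$, $\sigma$ and $\M$, and that neither constant can be improved. To place this statement, we recall what is known for linear models and for general ones.

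\subsection{Degrees of Freedom and Minimax Risk in Linear Models}

When $\M$ is a subspace of dimension $p$, the number $p$ has at least three meanings. It counts parameters. It gives the optimism $2\sigma^2p$ of the training error \citep{Mallows1973}. It also measures the difficulty of the problem, since $R^*=\RLS=\sigma^2p$.

Efron's definition preserves the second meaning by construction. The examples of \citet{JFH} and \citet{KR} show that it loses the first, even for convex models. Inequality~\eqref{headline} says that worst-case DF preserves the third. A quantity computed from one fitting method turns out to limit the performance of all proper methods.

\subsection{Least Squares over General Models}

If $\bmu$ is assumed to lie in $\M$, least squares can miss the minimax risk by an unbounded factor, even when $\M$ is convex \citep{Chatterjee2014}; see also \citet{BM} and \citet{KRG}. By \eqref{headline}, no proper procedure keeps such an advantage in worst-case regret once the model is allowed to be wrong.

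For misspecified convex models, \citet{Bellec2018} gives upper bounds on the regret of least squares, and \citet{FG} study its low-noise limit. For non-convex models, \citet{Tibshirani2015} and \citet{HS} describe the part of DF that is due to search. In learning theory, the slow rates caused by non-convexity go back to \citet{LBW}. \citet{Mendelson2008} and \citet{LM} prove large-sample lower bounds for least squares near a target with several best approximations, in the latter paper through the Gaussian width of the set of those approximations.

The closest earlier work is that of \citet{LRS}. They bound the regret of least squares over convex classes, and of an improper estimator over general classes, by an offset Rademacher complexity. They also bound minimax regret from below by a difference of two such complexities. Our lower bounds have the same form of a difference. What we add is that, when the complexity is centered at an arbitrary mean, the difference always matches the upper bound for least squares. This requires no convexity, no entropy condition and no regularity of rates. To our knowledge, neither the optimality of least squares among proper procedures for all closed models nor the identification of the minimax regret with DF has been established before.

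Sections~\ref{Prelim} and~\ref{Minimax} prove \eqref{headline}, and Section~\ref{Examples} shows that it is sharp. Section~\ref{Geometry} describes $D$ geometrically. For Gaussian errors it turns the unboundedness theorem of \citet{JFH} into a sharp inequality that holds at every noise level, with a constant independent of dimension. Section~\ref{Random} treats random designs with bounded responses.

\section{Preliminaries}\label{Prelim}

Write $d(\by)$ for the distance from $\by$ to $\M$, and fix a measurable choice $\yh(\by)$ of nearest point. It satisfies $\|\yh(\by)\|\le2\|\by\|+d(\bs0)$, so it has all moments. As in \citet{Asplund1969} and \citet{HS}, we work with the convex function
\[
\Phi(\by)=\max_{\bx\in\M}\Big\{\ip{\by}{\bx}-\tfrac12\|\bx\|^2\Big\}
=\tfrac12\|\by\|^2-\tfrac12d(\by)^2,
\]
which has $\yh(\by)$ as a subgradient at $\by$. Let $e_{\bmu}(\bx)=\|\bx-\bmu\|^2-d(\bmu)^2$ be the excess error of a point $\bx\in\M$. For $s\ge0$ put
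\begin{equation}\label{Gdef}
G_{\bmu}(s)=\E\,\Phi(\bmu+s\bz)-\Phi(\bmu)
=\E\max_{\bx\in\M}\Big\{s\ip{\bz}{\bx}-\tfrac12e_{\bmu}(\bx)\Big\}.
\end{equation}
The function $G_{\bmu}$ is convex, vanishes at $0$, and is nonnegative by Jensen's inequality. It is smooth for $s>0$, because $\Phi$ grows at most quadratically and we may differentiate the Gaussian density. Averaging the subgradient inequality for $\Phi$ shows that $\E\ip{\bz}{\yh(\bmu+s\bz)}$ is a subgradient of $G_{\bmu}$ at $s$. Hence
\begin{equation}\label{Gprime}
G_{\bmu}'(s)=\E\ip{\bz}{\yh(\bmu+s\bz)}=s\cdot\DF(\bmu,s^2),\qquad s>0 .
\end{equation}
This leads to an exact formula for the best possible average regret around any given mean.

\begin{theorem}\label{bayes}
Let $\M\subseteq\R^n$ be nonempty and closed. Fix $\bmu_0\in\R^n$ and $\sigma,\tau>0$, and let $\rho=\tau^2/\sqrt{\tau^2+\sigma^2}$. If $\bmu\sim N(\bmu_0,\tau^2I_n)$, then
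\begin{equation}\label{bayeseq}
\min_{\yt\text{ proper}}\E\,\Reg(\bmu,\yt)
=2\big\{G_{\bmu_0}(\tau)-G_{\bmu_0}(\rho)\big\}
=\int_{\rho^2}^{\tau^2}\DF(\bmu_0,t)\,dt .
\end{equation}
\end{theorem}

\begin{proof}
The posterior mean $\bs m=\bmu_0+\frac{\tau^2}{\tau^2+\sigma^2}(\by-\bmu_0)$ has marginal law $N(\bmu_0,\rho^2I_n)$, and the posterior covariance is $(\tau^2-\rho^2)I_n$. For every proper $\yt$,
\[
\E\|\yt-\bmu\|^2=\E\|\yt-\bs m\|^2+n(\tau^2-\rho^2)\ \ge\ \E\,d(\bs m)^2+n(\tau^2-\rho^2),
\]
with equality for $\yt=\yh(\bs m)$. Subtract $\E\,d(\bmu)^2$ and substitute $d^2=\|\cdot\|^2-2\Phi$. Since $\E\|\bmu\|^2-\E\|\bs m\|^2=n(\tau^2-\rho^2)$, what remains is $2\E\Phi(\bmu)-2\E\Phi(\bs m)$. This is the first equality. The second follows from \eqref{Gprime} with $t=s^2$.
\end{proof}

\begin{remark}
As $\sigma\to0$ we have $(\tau^2-\rho^2)/\sigma^2\to1$. So each individual value $\DF(\bmu_0,\tau^2)$ is the low-noise limit of a Bayes regret, measured in units of $\sigma^2$.
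\end{remark}

\section{Minimax Optimality}\label{Minimax}

Let $\kappa=\sqrt\varphi-1=0.2720\ldots$, so that $1/\kappa=3.676\ldots$.

\begin{theorem}\label{main}
Let $\M\subseteq\R^n$ be nonempty and closed, and let $\by\sim N(\bmu,\sigma^2I_n)$.
\begin{enumerate}
\item[(a)] For every $\bmu$, least squares satisfies $\Reg(\bmu,\yh)\le2\sigma^2\DF(\bmu,\sigma^2)$.
\item[(b)] For every $\bmu_0$ and every proper $\yt$, the average of $\Reg(\bmu,\yt)$ over $\bmu\sim N(\bmu_0,\varphi\sigma^2I_n)$ is at least $2\kappa\sigma^2\DF(\bmu_0,\sigma^2)$.
\item[(c)] Consequently, with infinite values allowed,
\[
2\kappa\sigma^2D\le R^*\le\RLS\le2\sigma^2D
\qquad\text{and}\qquad \RLS\le R^*/\kappa .
\]
Over all $n$ and $\M$, each of the constants $2\kappa$, $2$ and $1/\kappa$ is best possible.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\Phi(\by)=\ip{\by}{\yh}-\frac12\|\yh\|^2$, we have
\[
e_{\bmu}(\yh)=2\Phi(\bmu)-2\ip{\bmu}{\yh}+\|\yh\|^2
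=2\ip{\by-\bmu}{\yh}-2\{\Phi(\by)-\Phi(\bmu)\}.
\]
Taking expectations gives $\Reg(\bmu,\yh)=2\sigma^2\DF(\bmu,\sigma^2)-2G_{\bmu}(\sigma)$, which proves (a).

For (b), take $\tau^2=\varphi\sigma^2$ in Theorem~\ref{bayes}. The identity $\varphi^2=\varphi+1$ makes $\rho=\sigma$. By convexity and \eqref{Gprime},
\[
2\big\{G_{\bmu_0}(\sqrt\varphi\,\sigma)-G_{\bmu_0}(\sigma)\big\}
\ \ge\ 2\kappa\sigma\,G_{\bmu_0}'(\sigma)=2\kappa\sigma^2\DF(\bmu_0,\sigma^2).
\]
The inequalities in (c) follow by taking suprema. Their sharpness is proved in Subsection~\ref{sharp}.
\end{proof}

\begin{remark}
The errors may be correlated. If $\by\sim N(\bmu,\sigma^2\Sigma)$ with $\Sigma$ positive definite, replace $\bz$ by $\Sigma^{1/2}\bz$ and the prior covariance by $\tau^2\Sigma$. In the proof of Theorem~\ref{bayes}, the factor $n$ becomes the trace of $\Sigma$ and cancels as before. So \eqref{headline} holds with the same constants, with $\sigma^2D=\sup_{\bmu}\sum_i\cov(y_i,\hat y_i)$.
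\end{remark}

\section{Additional Examples}\label{Examples}

\subsection{Subset Selection Example}

Consider regression on $n$ orthonormal predictors, with at most $k\le n/2$ nonzero coefficients and a bound on their norm:
\[
\M=\{\bx\in\R^n:\|\bx\|_0\le k,\ \|\bx\|\le r\}.
\]
Write $w(T)=\E\sup_{\bx\in T}\ip{\bz}{\bx}$ for Gaussian width. By \eqref{Gprime} we have $D\le w(\M)/\sigma$, and it is standard that $w(\M)\le Cr\sqrt{k\log(n/k)}$ for an absolute constant $C$.

For the other direction take $\bmu=(r/\sqrt k)(1,\dots,1)$. Its set $T$ of nearest points contains every vector with $k$ entries equal to $r/\sqrt k$ and the rest zero. Split the coordinates into $k$ blocks of size at least $\lfloor n/k\rfloor$ and choose the largest $z_i$ in each. This gives $w(T)\ge cr\sqrt{k\log(n/k)}$ for an absolute $c>0$. By convexity and \eqref{Gdef}, $\sigma^2\DF(\bmu,\sigma^2)\ge G_{\bmu}(\sigma)\ge\sigma w(T)$. Theorem~\ref{main} now yields
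\[
R^*\asymp\RLS\asymp\sigma^2D\asymp\sigma r\sqrt{k\log(n/k)}
\]
for all $r$ and $\sigma$, with absolute constants. For large $r$ this is far above the regret $n\sigma^2$ of the saturated model. The cost cannot be removed by stepwise search, shrinkage or randomization, as long as the reported fit lies in $\M$.

\subsection{Golden Ratio Example}\label{sharp}

One sequence of models attains all three constants of Theorem~\ref{main} in the limit. Let $\sigma=1$, $n\ge2$, $a=1-n^{-1/4}$ and $r=2a\sqrt n$, and take
\[
\M=\{\bs0\}\cup\{\bx:\|\bx\|=r\}.
\]
Least squares selects the sphere when $\|\by\|>a\sqrt n$. At $\bmu=\bs0$ this has probability tending to one, so
\begin{equation}\label{lslow}
\RLS\ge(4-o(1))\,n .
\end{equation}
Compare it with the proper procedure $\yt$ that reports $r\by/\|\by\|$ if $\|\by\|>\varphi\sqrt n$, and $\bs0$ otherwise. By rotation invariance, suppose $\bmu=(t\sqrt n,0,\dots,0)$ with $t\ge0$. Then $2\Phi(\bmu)=4an(t-a)_+$, and with $U=ty_1/\|\by\|$,
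\[
\frac{e_{\bmu}(\yt)}{4an}=
\begin{cases}
(t-a)_+&\text{if }\yt=\bs0,\\
\max(t,a)-U&\text{otherwise.}
\end{cases}
\]
Define two points of the plane by
\[
\bs p=(t,1),\qquad \bs q=n^{-1/2}\big(y_1,\ \|(y_2,\dots,y_n)\|\big),
\]
and let $u=\|\bs p\|$ and $\Delta=\|\bs p-\bs q\|$. The law of $\Delta$ does not depend on $t$, and $\E\Delta\to0$. The unit vectors in the directions of $\bs p$ and $\bs q$ differ by at most $2\Delta/u$. Therefore
\[
\big|\,\|\by\|/\sqrt n-u\,\big|\le\Delta,\qquad
U\ge t^2/u-2\Delta=u-1/u-2\Delta .
\]
There are three cases.
\begin{itemize}
\item If $\yt=\bs0$, then $u\le\varphi+\Delta$. So $t^2\le\varphi+2\varphi\Delta+\Delta^2\le(\sqrt\varphi+2\Delta)^2$, and $(t-a)_+\le\kappa+2\Delta+(1-a)$.
\item If $\yt\ne\bs0$ and $t\le\sqrt\varphi$, then $\varphi-\Delta\le u\le\varphi$. The function $u-1/u$ equals $1$ at $\varphi$ and has slope at most $2$ on $[1,\infty)$. So $\max(t,a)-U\le\kappa+4\Delta$.
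\item If $\yt\ne\bs0$ and $t>\sqrt\varphi$, then $t-U\le t-t^2/\sqrt{t^2+1}+2\Delta\le\kappa+2\Delta$. Indeed, $t-t^2/\sqrt{t^2+1}$ equals $\kappa$ at $\sqrt\varphi$ and has negative derivative whenever $t^4+t^2>1$.
\end{itemize}
These bounds are uniform in $\bmu$, so $R^*\le(4\kappa+o(1))n$. Together with \eqref{lslow} and the inequalities of Theorem~\ref{main}(c), this forces
\[
D/n\to2,\qquad \RLS/n\to4,\qquad R^*/n\to4\kappa .
\]
The proof of Theorem~\ref{main} is now complete.

\section{Geometric Picture}\label{Geometry}

In \eqref{Gdef}, each point of the model competes to correlate with the noise, and is handicapped by half its excess error. The expected winning score is large when many well-separated points are almost equally close to $\bmu$. Define
\[
W(\sigma)=\sup_{\bmu\in\R^n}\ \E\max_{\bx\in\M}\Big\{\sigma\ip{\bz}{\bx}-\tfrac12e_{\bmu}(\bx)\Big\}.
\]
This is a Gaussian version of the offset complexity of \citet{LRS}, with the center free to leave the model.

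For a convex model, leaving it does not help: the handicap is at least half the squared distance to the projection of $\bmu$. For a non-convex model, a mean placed in a hollow can be equally close to distant parts of $\M$. The relevant size of these hollows is the measure of non-convexity introduced by \citet{Cassels1975}, following \citet{Starr1969}:
\[
v(\M)^2=\sup_{\bx\in\conv\M}\ \inf\big\{\E\|\ba-\bx\|^2:\ \ba\text{ a random point of }\M,\ \E\ba=\bx\big\}.
\]
The number $v(\M)$ is at least the Hausdorff distance between $\M$ and its convex hull, and it vanishes exactly when $\M$ is convex.

\begin{theorem}\label{geom}
Let $\M\subseteq\R^n$ be nonempty and closed, with affine hull of dimension $p$, and let $v=v(\M)$. For i.i.d.\ Gaussian errors of any variance $\sigma^2>0$, the following hold.
\begin{enumerate}
\item[(a)] $W(\sigma)\le\sigma^2D\le(1+\sqrt2)\,W(\sigma)$.
\item[(b)] $\displaystyle\sqrt{\frac2\pi}\,\frac v\sigma\ \le\ D\ \le\ p+\sqrt p\,\frac v\sigma$.
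\item[(c)] If $\M'\supseteq\M$ is closed, then $D(\M)\le4D(\M')+2v^2/\sigma^2$. If $\M$ is also convex, then $D(\M)\le2D(\M')$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix A.
\end{proof}

The lower bound in (b) is an equality for every two-point model, since there $D\le w(\M)/\sigma=\sqrt{2/\pi}\,v/\sigma$. The upper bound is an equality for subspaces, and for $v=0$ it is the bound of \citet{KR}. Its second term is asymptotically exact for a sphere in $\R^p$, whose DF at the center is $v\,\E\chi_p/\sigma$, as $\sigma\to0$ and then $p\to\infty$.

Part (b) is a quantitative form of the Motzkin--Bunt theorem \citep{Bunt1934,Motzkin1935}, from which \citet{JFH} derived unboundedness. With Theorem~\ref{main}, it shows that every proper procedure has worst-case regret at least $0.43\,\sigma v$, and that $R^*$ is finite exactly when $v$ is. Part (c) limits the failure of monotonicity. Along a path of nested convex models, such as the constrained lasso or ridge regression, worst-case DF never falls by more than half. In general, a fall by more than a constant factor must be accounted for by the non-convexity of the smaller model.

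\section{Random Designs}\label{Random}

The link between optimism and minimax regret does not depend on Gaussian errors or on a fixed design. Let $\F$ be a nonempty class of measurable functions from a space $\mathcal X$ to $[-1,1]$, and let $(X_i,Y_i)$, $i\le n$, be i.i.d.\ from a law $P$. Put
\[
L(f)=\E_P(Y-f(X))^2,\qquad L_n(f)=\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2 .
\]
We assume that $L_n$ has a minimizer $\hat f$ over $\F$, and allow ties to be broken in any measurable way. For measurability, we assume that $\F$ has a countable subclass from which every member is a pointwise sequential limit, and that procedures are jointly measurable in the data and the argument.

Let $\mathcal P_B$ be the set of \emph{all} laws with $|Y|\le B$. Define the minimax regret, the worst-case regret of least squares, and the worst-case optimism by
\begin{align*}
V_n(B)&=\inf_{\tilde f}\sup_{P\in\mathcal P_B}\big\{\E L(\tilde f)-\inf\nolimits_{\F}L\big\},\\
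E_n(B)&=\sup_{P\in\mathcal P_B}\big\{\E L(\hat f)-\inf\nolimits_{\F}L\big\},\\
O_n(B)&=\sup_{P\in\mathcal P_B}\E\big\{L(\hat f)-L_n(\hat f)\big\},
\end{align*}
where $\tilde f$ ranges over possibly randomized procedures with values in $\F$.

\begin{theorem}\label{random}
Let $K=769$. For every class $\F$ as above, every $n\ge1$ and every $B\ge1$,
\[
V_n(B)\le E_n(B)\le O_n(B)\le2\,V_n(KB).
\]
If $\F$ is convex and $B\ge K$, then also $O_n(B)\le6K^2\,V_n(B)$.
\end{theorem}

\begin{proof}
See Appendix B.
\end{proof}

We have not optimized $K$, but the enlargement of $B$ cannot simply be dropped from the first statement. Let $\F$ consist of all functions from $\{1,\dots,n\}$ to $[1-\delta,1]$, with $0<\delta<1$. Always reporting the constant $1-\delta$ shows that $V_n(1)\le\delta^2$. Now let $X$ be uniform and $Y$ an independent fair sign. With probability at least $1/(2e)$, a given point is observed exactly once and with response $1$. Least squares then has excess error at least $\delta$ at that point. So $E_n(1)\ge\delta/(2e)$, and $E_n(1)/V_n(1)$ is unbounded as $\delta\to0$.

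\section{Discussion}

\citet{JFH} warned against reading DF as the size of a model, and that warning stands. Our results supply another reading. With Gaussian errors, worst-case DF measures the cost of fitting within a model that may be wrong. That cost can be larger for a submodel than for the full model, because the submodel forces choices that the data cannot settle. Any measure that tracks it up to constants must therefore fail to be monotone.

Both features of our criterion are needed. If the fit may leave the model, then $\by$ itself has regret at most $n\sigma^2$, however large $D$ is. If the mean is known to lie in the model, then a ball of radius $\sigma$ has minimax risk at most $\sigma^2$, although its $D$ is of order $\sqrt n$. Two questions remain open here: the best constants in \eqref{headline} when $\M$ is restricted to be convex, and how close to $1$ the factor $K$ in Theorem~\ref{random} can be taken at the expense of the leading constant.

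\begin{thebibliography}{}

\bibitem[Asplund(1969)]{Asplund1969}
Asplund, E. (1969). \v{C}eby\v{s}ev sets in Hilbert space. \emph{Transactions of the American Mathematical Society}, 144:235--240.

\bibitem[Bellec(2018)]{Bellec2018}
Bellec, P.~C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. \emph{The Annals of Statistics}, 46(2):745--780.

\bibitem[Birg\'e and Massart(1993)]{BM}
Birg\'e, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. \emph{Probability Theory and Related Fields}, 97:113--150.

\bibitem[Bunt(1934)]{Bunt1934}
Bunt, L.~N.~H. (1934). \emph{Bijdrage tot de theorie der convexe puntverzamelingen}. PhD thesis, Groningen.

\bibitem[Cassels(1975)]{Cassels1975}
Cassels, J.~W.~S. (1975). Measures of the non-convexity of sets and the Shapley--Folkman--Starr theorem. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 78:433--436.

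\bibitem[Chatterjee(2014)]{Chatterjee2014}
Chatterjee, S. (2014). A new perspective on least squares under convex constraint. \emph{The Annals of Statistics}, 42(6):2340--2381.

\bibitem[Efron(1986)]{Efron1986}
Efron, B. (1986). How biased is the apparent error rate of a prediction rule? \emph{Journal of the American Statistical Association}, 81(394):461--470.

\bibitem[Fang and Guntuboyina(2017)]{FG}
Fang, B. and Guntuboyina, A. (2017). On the risk of convex-constrained least squares estimators under misspecification. arXiv:1706.04276.

\bibitem[Hansen and Sokol(2014)]{HS}
Hansen, N.~R. and Sokol, A. (2014). Degrees of freedom for nonlinear least squares estimation. arXiv:1402.2997.

\bibitem[Janson et~al.(2015)]{JFH}
Janson, L., Fithian, W., and Hastie, T. (2015). Effective degrees of freedom: a flawed metaphor. \emph{Biometrika}, 102(2):479--485. arXiv:1312.7851.

\bibitem[Kaufman and Rosset(2014)]{KR}
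Kaufman, S. and Rosset, S. (2014). When does more regularization imply fewer degrees of freedom? Sufficient conditions and counterexamples. \emph{Biometrika}, 101(4):771--784.

\bibitem[Kur et~al.(2020)]{KRG}
Kur, G., Rakhlin, A., and Guntuboyina, A. (2020). On suboptimality of least squares with application to estimation of convex bodies. arXiv:2006.04046.

\bibitem[Lecu\'e and Mendelson(2010)]{LM}
Lecu\'e, G. and Mendelson, S. (2010). Sharper lower bounds on the performance of the empirical risk minimization algorithm. \emph{Bernoulli}, 16(3):605--613.

\bibitem[Ledoux and Talagrand(1991)]{LT}
Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem[Lee et~al.(1998)]{LBW}
Lee, W.~S., Bartlett, P.~L., and Williamson, R.~C. (1998). The importance of convexity in learning with squared loss. \emph{IEEE Transactions on Information Theory}, 44(5):1974--1980. Correction in volume 54 (2008).

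\bibitem[Liang et~al.(2015)]{LRS}
Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. In \emph{Proceedings of the 28th Conference on Learning Theory}.

\bibitem[Linhart(1977)]{Linhart1977}
Linhart, J. (1977). Kantenl\"angensumme, mittlere Breite und Umkugelradius konvexer K\"orper. \emph{Archiv der Mathematik}, 29:558--560.

\bibitem[Mallows(1973)]{Mallows1973}
Mallows, C.~L. (1973). Some comments on $C_p$. \emph{Technometrics}, 15(4):661--675.

\bibitem[Mendelson(2008)]{Mendelson2008}
Mendelson, S. (2008). Lower bounds for the empirical minimization algorithm. \emph{IEEE Transactions on Information Theory}, 54(8):3797--3803.

\bibitem[Motzkin(1935)]{Motzkin1935}
Motzkin, T. (1935). Sur quelques propri\'et\'es caract\'eristiques des ensembles convexes. \emph{Atti della Accademia Nazionale dei Lincei, Rendiconti}, 21:562--567.

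\bibitem[Starr(1969)]{Starr1969}
Starr, R.~M. (1969). Quasi-equilibria in markets with non-convex preferences. \emph{Econometrica}, 37(1):25--38.

\bibitem[Tibshirani(2015)]{Tibshirani2015}
Tibshirani, R.~J. (2015). Degrees of freedom and model search. \emph{Statistica Sinica}, 25(3):1265--1296.

\end{thebibliography}

\section{Appendix A}

\begin{proof}[Proof of Theorem~\ref{geom}]
\emph{Part (a).} By definition, $W(s)=\sup_{\bmu}G_{\bmu}(s)$. Convexity and \eqref{Gprime} give $G_{\bmu}(\sigma)\le\sigma G_{\bmu}'(\sigma)=\sigma^2\DF(\bmu,\sigma^2)$, which is the lower bound. Splitting a Gaussian vector into two independent parts gives
\begin{equation}\label{subadd}
G_{\bmu}\big(\sqrt{s^2+t^2}\big)-G_{\bmu}(s)=\E\,G_{\bmu+s\bz}(t)\le W(t).
\end{equation}
For $s=t=\sigma$, the left side is at least $(\sqrt2-1)\sigma G_{\bmu}'(\sigma)$. This proves the upper bound. Iterating \eqref{subadd} also gives
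\begin{equation}\label{doubling}
W(2\sigma)\le4W(\sigma)\le4\sigma^2D .
\end{equation}

\emph{Lower bound in (b).} We first find a mean whose nearest points are widely spread. For $\bx\in\conv\M$, let $g(\bx)$ be the infimum of $\frac12\int\|\ba\|^2\,d\nu(\ba)$ over probability measures $\nu$ on $\M$ with mean $\bx$. Then $g$ is finite and convex, and $v^2$ is the supremum of $v(\bx)^2:=2g(\bx)-\|\bx\|^2$.

Any sequence of laws on $\M$ with bounded second moments has a weakly convergent subsequence. Along it the means converge to the mean of the limit, the second moment is lower semicontinuous, and the limit is a law on the closed set $\M$. Hence the infimum defining $g$ is attained, and $g$ is lower semicontinuous. Since the relative interior of $\conv\M$ is dense in it, $v$ is also the supremum of $v(\bx)$ over that relative interior.

Fix a relative interior point $\bx$ with $v(\bx)>0$, an optimal law $\nu$ for it, and a subgradient $\bmu$ of $g$ at $\bx$. (If there is no such point, then $v=0$ and the bound is trivial.) Let $q(\ba)=\frac12\|\ba\|^2-\ip{\bmu}{\ba}$. For $\ba\in\M$ we have $g(\ba)=\frac12\|\ba\|^2$, so
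\[
q(\ba)\ge g(\bx)-\ip{\bmu}{\bx}=\int q\,d\nu .
\]
Thus $\nu$ is concentrated on the minimizers of $q$ over $\M$. These form the compact set $T$ of points of $\M$ nearest to $\bmu$. The smallest ball containing $T$ has radius $R\ge v(\bx)$, because $\nu$ has total variance $v(\bx)^2$. By \eqref{Gdef},
\[
\sigma^2D\ge G_{\bmu}(\sigma)\ge\sigma\,w(T).
\]

It remains to show that $w(T)\ge\sqrt{2/\pi}\,R$. This inequality is due to \citet{Linhart1977}, and we include its short proof. Translate the center of the smallest ball to the origin. Then the origin is a convex combination of distinct points $\ba_1,\dots,\ba_m\in T$ of norm $R$, so $\max_j\ip{\bz}{\ba_j}\ge0$ for every $\bz$. Fix $i$ and write $\bz=s\ba_i/R+\bz_\perp$ with $\bz_\perp$ orthogonal to $\ba_i$. Since $\ip{\ba_i}{\ba_i-\ba_j}>0$ for $j\ne i$, the event that $i$ attains the maximum has the form $\{s\ge s_0(\bz_\perp)\}$. On this event the maximum equals $Rs$, so $s_0\ge0$. The conditional mean of the maximum is therefore at least $R\,\E[s\mid s\ge0]=R\sqrt{2/\pi}$. These events partition $\R^n$ up to a null set, which proves the claim. Taking the supremum over $\bx$ gives the lower bound.

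\emph{Upper bound in (b).} Assume $v<\infty$. Averaging $\|\by-\ba\|^2$ over an optimal law with mean $\bs m$ gives
\begin{equation}\label{hull}
d(\by)^2\le\|\by-\bs m\|^2+v^2\qquad\text{for all }\by\in\R^n,\ \bs m\in\conv\M .
\end{equation}
Fix $\bmu$. Let $\bar{\bx}=\E\yh\in\conv\M$, $S^2=\E\|\yh-\bar{\bx}\|^2$, $c=\sigma^2\DF(\bmu,\sigma^2)$ and $b=\sigma\sqrt p$. The vector $\yh-\bar{\bx}$ lies in a fixed subspace of dimension $p$, so $c\le bS$ by Cauchy--Schwarz. Apply \eqref{hull} with $\bs m=\yh-\lambda(\yh-\bar{\bx})$, where $\lambda\in[0,1]$, and take expectations:
\[
v^2\ \ge\ 2\lambda(S^2-c)-\lambda^2S^2\ \ge\ 2\lambda S(S-b)-\lambda^2S^2 .
\]
If $S>b$, the choice $\lambda=1-b/S$ gives $(S-b)^2\le v^2$. So $S\le b+v$ in all cases, and $c\le b(b+v)$, as required.

\emph{Part (c).} Again assume $v<\infty$. Fix $\bmu$, and let $\yh$, $\bx_0=\yh(\bmu)$ and $c=\sigma^2\DF(\bmu,\sigma^2)$ refer to the smaller model $\M$. Let $\tilde G$ denote the function \eqref{Gdef} for the model $\M'$ at the mean $\bx_0$. Both $\bx_0$ and $\yh=\yh(\bmu+\sigma\bz)$ belong to $\M'$, so
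\begin{equation}\label{compare}
\tilde G(s)\ge(s/\sigma)\,c-\tfrac12\E\|\yh-\bx_0\|^2 .
\end{equation}
Apply \eqref{hull} with $\bs m=(\yh+\bx_0)/2$, once at $\by$ and once at $\bmu$. Adding the two inequalities gives
\[
\|\yh-\bx_0\|^2\le2\sigma\ip{\bz}{\yh-\bx_0}+4v^2 .
\]
By \eqref{compare} and \eqref{doubling}, $c-2v^2\le\tilde G(2\sigma)\le4\sigma^2D(\M')$. If $\M$ is convex, its projection is firmly nonexpansive, so $\|\yh-\bx_0\|^2\le\sigma\ip{\bz}{\yh-\bx_0}$. Then $c/2\le\tilde G(\sigma)\le\sigma^2D(\M')$. Take suprema over $\bmu$.
\end{proof}

\section{Appendix B}

\begin{proof}[Proof of Theorem~\ref{random}]
The inequality $V_n\le E_n$ is immediate. The inequality $E_n\le O_n$ holds because $\E L_n(\hat f)\le\inf_{\F}L$. For the last inequality, we bound the optimism by a complexity involving $P$, replace $P$ by a fixed design, and construct a prior on that design.

Let $\epsilon_1,\epsilon_2,\dots$ be independent fair signs. We use two elementary facts.
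\begin{enumerate}
\item[(i)] $\E|\epsilon_1+\dots+\epsilon_N|\ge\sqrt{N/3}$. This follows from H\"older's inequality, since the second moment is $N$ and the fourth is at most $3N^2$.
\item[(ii)] If $\zeta,\zeta'$ are bounded symmetric random variables with $|\zeta|\le\E|\zeta'|$ almost surely, then $\E g(\zeta)\le\E g(\zeta')$ for all convex $g$. Indeed, $t\mapsto g(t)+g(-t)$ is convex and nondecreasing on $[0,\infty)$, so Jensen's inequality applies. The comparison extends to vectors with independent coordinates, one coordinate at a time.
\end{enumerate}

Put $h_f(x,y)=yf(x)-\frac12f(x)^2$, so that $L(f)=\E Y^2-2Ph_f$. For a signed measure $Q$ let $\psi(Q)=\sup_fQh_f$, and let $P_n$ be the empirical law. For a design $x_1,\dots,x_n$, let
\[
\Phi(\bs u)=\sup_{f\in\F}\sum_i\big\{u_if(x_i)-\tfrac12f(x_i)^2\big\}.
\]
For $a\ge1$ and $\lambda\ge0$ define
\begin{align*}
T_P(\lambda)&=\E\sup_f\Big\{Ph_f+\frac\lambda n\sum_i\epsilon_if(X_i)\Big\}-\psi(P),
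\qquad T(a,\lambda)=\sup_{P\in\mathcal P_a}T_P(\lambda),\\
U(a,\lambda)&=\sup_{x_1,\dots,x_n}\ \sup_{\bmu\in[-a,a]^n}\frac1n\big\{\E\Phi(\bmu+\lambda\bs\epsilon)-\Phi(\bmu)\big\}.
\end{align*}
All of these lie in $[0,\lambda]$. The function $T_P$ is convex and nondecreasing, with $T_P(0)=0$.

\emph{Step 1: $O_n(B)\le2T(B,8B)$.} For $P\in\mathcal P_a$ and any real $c$, we claim that
\begin{equation}\label{symm}
\E\,\psi\big(P+c(P_n-P)\big)-\psi(P)\le T_P(4a|c|).
\end{equation}
Replace $P_n-P$ by $P_n-P_n'$ for an independent sample, using Jensen's inequality. Insert random signs, and separate the two samples by convexity. This bounds the expectation in \eqref{symm} by
\[
\E\sup_f\Big\{Ph_f+\frac{2|c|}n\sum_i\epsilon_ih_f(X_i,Y_i)\Big\}.
\]
The map $t\mapsto yt-t^2/2$ is $2a$-Lipschitz on $[-1,1]$, so \eqref{symm} follows from the contraction argument of \citet{LT}. That argument allows an additive term $b(f)$. If $g$ is $\ell$-Lipschitz, then
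\begin{align*}
2\,\E\sup_f\{b(f)+\epsilon_1g(f(x))\}
&\le\sup_{f,f'}\big\{b(f)+b(f')+\ell\,|f(x)-f'(x)|\big\}\\
&=2\,\E\sup_f\{b(f)+\epsilon_1\ell f(x)\},
\end{align*}
and we apply this to each sign in turn.

Since $\hat f$ maximizes $P_nh_f$, we have $(P_n-P)h_{\hat f}\le\psi(2P_n-P)-\psi(P_n)$. Also $\E\psi(P_n)\ge\psi(P)$. The optimism equals $2\E(P_n-P)h_{\hat f}$, so \eqref{symm} with $c=2$ completes this step.

\emph{Step 2: $T(a,\lambda)\le U(a,2\lambda)$ for $\lambda\ge8a$.} Let $P\in\mathcal P_a$ and $r_f=n^{-1}\sum_i\epsilon_if(X_i)$. Then
\[
Ph_f+\lambda r_f=\tfrac12(P_nh_f+2\lambda r_f)+\tfrac12(2P-P_n)h_f .
\]
Conditioning on the sample gives $\E\sup_f(P_nh_f+2\lambda r_f)\le U(a,2\lambda)+\E\psi(P_n)$. By \eqref{symm} with $c=1$ and $c=-1$,
\[
T_P(\lambda)\le\tfrac12U(a,2\lambda)+T_P(4a)\le\tfrac12U(a,2\lambda)+\tfrac12T_P(\lambda).
\]
Rearranging proves the claim.

\emph{Step 3: $U(a,2\lambda)\le V_n(a+96\lambda)$ for $\lambda\ge8a$.} Fix a design and $\bmu\in[-a,a]^n$. Draw $\bs\theta$ uniformly from $\{-1,1\}^n$. Let $P_{\bs\theta}$ be the law of
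\[
(X,Y)=(x_I,\ \mu_I+96\lambda\xi),
\]
where $I$ is uniform on $\{1,\dots,n\}$ and $\xi$ is a sign with conditional mean $\theta_I/48$. Then $P_{\bs\theta}\in\mathcal P_{a+96\lambda}$, and
\[
P_{\bs\theta}h_f=\frac1n\sum_i\big\{(\mu_i+2\lambda\theta_i)f(x_i)-\tfrac12f(x_i)^2\big\}.
\]
Reveal to the procedure all $n$ sampled pairs $(I_j,\xi_j)$, which determine the data. Let $\bs m$ be the posterior mean of $\bs\theta$. Since $P_{\bs\theta}h_f$ is affine in $\bs\theta$, every procedure with values in $\F$ has average regret at least
\begin{equation}\label{bayesrand}
\frac2n\big\{\E\Phi(\bmu+2\lambda\bs\theta)-\E\Phi(\bmu+2\lambda\bs m)\big\}.
\end{equation}

Condition on $I_1,\dots,I_n$, and let $N_i$ count the occurrences of $i$. The coordinates
\[
m_i=\tanh\Big(\artanh(1/48)\sum_{j:I_j=i}\xi_j\Big)
\]
are then independent and symmetric. Since $\tanh(kt)\le k\tanh t$ for integers $k\ge0$ and $t\ge0$, they satisfy $|m_i|\le\min(1,N_i/48)\le\sqrt{N_i/48}$. By (i),
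\[
2\lambda|m_i|\le\frac\lambda2\sqrt{N_i/3}\le\frac\lambda2\,\E\Big|\sum_{j:I_j=i}\epsilon_j\Big| ,
\]
where the expectation is over the signs $\epsilon_j$. By (ii), replacing each $2\lambda m_i$ by $\frac\lambda2\sum_{j:I_j=i}\epsilon_j$ can only increase the expectation of $\Phi$.

Let $Q\in\mathcal P_a$ be the empirical law of the pairs $(x_i,\mu_i)$. The points $x_{I_j}$ are an i.i.d.\ sample from its first marginal. Averaging over the indices therefore gives
\[
\frac1n\big\{\E\Phi(\bmu+2\lambda\bs m)-\Phi(\bmu)\big\}\le T_Q(\lambda/2)\le\tfrac12T(a,\lambda).
\]
Insert this in \eqref{bayesrand} and take the supremum over the design and $\bmu$. By Step 2,
\[
V_n(a+96\lambda)\ge2U(a,2\lambda)-T(a,\lambda)\ge U(a,2\lambda).
\]

With $a=B$ and $\lambda=8B$, the three steps give
\[
O_n(B)\le2U(B,16B)\le2V_n(769B).
\]

\emph{Step 4: convex classes.} For a given design, the closure of $\{(f(x_i))_{i\le n}:f\in\F\}$ is now a convex model contained in $[-1,1]^n$. Let $\bs c$ be the projection onto it of an arbitrary $\bmu\in\R^n$. Then $e_{\bmu}\ge e_{\bs c}$ on this model. The second expression in \eqref{Gdef}, with $\bs\epsilon$ in place of $\bz$, shows that
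\[
\E\Phi(\bmu+s\bs\epsilon)-\Phi(\bmu)\le nU(1,s)\qquad\text{for all }\bmu\in\R^n,\ s\ge0 .
\]
By (i) and (ii), replacing $K\bs\epsilon$ by a sum of $3K^2$ independent copies of $\bs\epsilon$ can only increase the expectation of a convex function. Adding these copies one at a time gives $U(B,Ks)\le3K^2U(1,s)$.

Now let $B\ge K$ and $\lambda=8B/K$. Then $\lambda\ge8$ and $1+96\lambda\le B$. Step 3 with $a=1$ yields
\[
O_n(B)\le2U(B,16B)\le6K^2\,U(1,2\lambda)\le6K^2\,V_n(B).\qedhere
\]
\end{proof}

\end{document}
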